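# On Communication Cost of Distributed Gaussian Estimation and Metric Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of bits needed to estimate a Gaussian mean from distributed samples depends on the set $\Theta$ in which the mean is promised to lie. Each machine holds $n$ samples of variance $\sigma^2$. For every $\Theta$ and any number of machines, we prove that an interactive protocol with squared loss $\varepsilon^2$ needs $\Omega\big(H+\sigma^2k^2/(n\varepsilon^2)\big)$ bits, where $H$ and $k$ are the global and local metric entropies of $\Theta$ at a scale of order $\varepsilon$. For every bounded star-shaped $\Theta$, we give a protocol that attains this cost per instance when enough instances are solved together on enough machines. This covers convex sets, sparse vectors and low-rank matrices, and shows that their amortized cost does not depend on the ambient dimension except through the entropy. As a consequence, the direct-sum theorem of Garg, Ma and Nguyen for information cost fails exponentially for communication. One instance of a one-sparse problem in $\mathbb R^d$ costs $\Omega(d^{0.85})$ bits, while polynomially many instances cost $O(\log d)$ bits each.

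## 1 Introduction

When all samples are in one place, the difficulty of estimating a Gaussian mean is governed by the local metric entropy $k(\varepsilon)$ of the parameter set. Roughly $\sigma^2k(\varepsilon)/\varepsilon^2$ samples are needed for squared loss $\varepsilon^2$ [10, 11, 12, 13]. This principle treats subspaces, sparse vectors and function classes alike, with $k(\varepsilon)$ acting as an intrinsic dimension.

When the samples are spread over machines and bits are counted, the known results are tied to particular sets. Following Zhang et al. [2], Garg, Ma and Nguyen [1] proved a direct-sum theorem for information cost and used it to show that the cost on the cube grows linearly with the dimension. They also asked what structure in the parameter can save. Later work obtained sharp rates for the cube [3, 4] and for smoothness classes [5, 6]. It also found that sparse and block-sparse vectors incur costs that grow with the ambient dimension [3, 9].

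The main lower-bound methods use a prior with independent coordinates or a smooth prior [1, 3, 7, 8]. For an arbitrary set, the standard bound says only that the transcript must be long enough to name the answer [2]. This leads to our question:

*Does metric entropy determine the communication cost of estimation?*

We give three results.

1. **Lower bound for every parameter set.** Up to constants, the cost is at least $H(\varepsilon)+\sigma^2k(\varepsilon)^2/(n\varepsilon^2)$, where $H$ is the global entropy.
2. **Matching amortized upper bound.** For every bounded star-shaped set, this is also the cost per instance of solving many instances.
3. **Failure of direct sum.** The cost of one instance can be exponentially larger than the amortized cost, so amortization is needed in the second result.

The second term of the formula has a simple reading. About $\sigma^2k/(n\varepsilon^2)$ machines would suffice if they could pool their data. The amortized cost is what these machines would pay if $\Theta$ were a $k$-dimensional subspace and each of them sent $k$ bits.

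**Communication Lower Bound via Reverse Hypercontractivity.** Imagine an observer who holds the data of $T$ extra machines that take no part in the protocol. We show that $B$ bits of communication give this observer at most $B/(T-1)$ further bits of information about the mean. This holds for every prior, in every dimension and under arbitrary interaction. It converts any Bayesian lower bound for centralized estimation into a lower bound for communication.

The proof combines the product structure of transcripts with Borell's reverse hypercontractive inequality [14]. Liu, van Handel and Verdú [15] developed that inequality into a method for proving converses. The closest earlier argument is due to Liu and Özgür [16], who treat a single relay and obtain a bound that depends on the dimension.

**Selection Protocol for Structured Parameters.** In our protocol, almost every machine has nothing to report. A machine speaks only if its sample lies very far out in the direction of some candidate mean. The resulting report is as useful as the data of many machines, and its cost is essentially that of naming the speaker. The other machines each spend a bit to pass their turn, and that bit can be shared among many instances.

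Several ideas here have precedents. Hadar and Shayevitz [17] estimate a correlation by sending the index of an extreme sample. Amiraz, Krauthgamer and Nadler [18] recover sparse supports by thresholding and voting. Exponential post-selection of Gaussian data appears in quantum optics [19]. Braverman and Oshman [20] showed that information and communication differ in the broadcast model because uninformative players still have to speak. Our passage from coarse to fine scales follows centralized constructions such as [13].

The protocol uses a number of machines and instances that is exponential in the cost per instance. We prove that this many instances are necessary in general. For two-party computation, an exponential failure of direct sum follows from [21, 22]. Here it occurs for Gaussian mean estimation itself.

## 2 Problem Setup, Notations and Preliminaries

**Gaussian Mean Estimation:** Let $\Theta\subset\mathbb R^d$ be nonempty and bounded. Each of $m$ machines receives $n$ independent samples from $\mathcal N(\theta,\sigma^2I_d)$, where $\theta\in\Theta$. The deviations from a machine's sample mean are independent of that mean, and their law does not depend on $\theta$. They therefore act as private randomness. After rescaling we may assume that machine $j$ holds a single vector
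$$X_j\sim\mathcal N(\theta,I_d).$$
We use this normalization except where $\sigma$ and $n$ are displayed. Logarithms are natural, $c,C>0$ denote universal constants, and $\asymp$ means equality up to constant factors.

**Distributed Protocols:** We use the blackboard model of [1], with private randomness and public randomness $R$. The blackboard and $R$ determine whether the protocol stops and, if it does not, which machine writes the next bit. Protocols are finite, and a machine may speak any number of times. The estimate $\hat\theta$ is a function of $R$ and the transcript $Y$. The communication cost is $\sup_\theta\mathbb E|Y|$, and the squared loss is $\sup_\theta\mathbb E\|\hat\theta-\theta\|^2$.

For fixed $R$, grouping the bits by their writers gives the usual factorization
$$\Pr[Y=y\mid X_1=x_1,\dots,X_m=x_m]=\prod_{j=1}^m f_{j,y}(x_j),\qquad 0\le f_{j,y}\le1. \tag{1}$$

**Amortized Cost:** Solving $t$ instances means estimating a mean in $\Theta^t\subset\mathbb R^{dt}$. Let $\mathrm{CC}_t(\Theta,\varepsilon)$ be the infimum of the communication cost over all $m$ and all protocols for $\Theta^t$ with squared loss at most $t\varepsilon^2$. This is subadditive in $t$, so the limit
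$$\mathrm{CC}_\infty(\Theta,\varepsilon)=\lim_{t\to\infty}\mathrm{CC}_t(\Theta,\varepsilon)/t$$
exists.

**Information Cost:** For a prior $\pi$ on the mean, we follow [1] and put $\mathrm{IC}_\pi=I(X_1,\dots,X_m;Y\mid\theta,R)$. Both $\mathrm{IC}_\pi$ and $I(\theta;Y\mid R)$ are at most the entropy of $Y$ given $R$, and hence at most the communication cost.

**Metric Entropy:** A set is *$r$-separated* if its points are at mutual distance at least $r$. Define
$$H(r)=\log\max\{|V|:V\subseteq\Theta\text{ is }r\text{-separated}\},$$
$$k(r)=\log\max\{|V|:V\subseteq\Theta\text{ is }r\text{-separated},\ \operatorname{diam}V\le32r\}.$$
The set $\Theta$ is *star-shaped* if it has a point whose segments to all other points of $\Theta$ lie in $\Theta$. Shrinking a packing toward that point shows that $k$ is then non-increasing.

## 3 Main Results

### 3.1 Lower bound for every parameter set

Our basic tool is the following inequality.

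**Theorem 3.1.** *Let $\theta$ be drawn from a prior $\pi$ of bounded support, and consider any protocol on any number of machines. For $T>1$, let $X'=\theta+g/\sqrt T$, where $g$ is a standard Gaussian vector independent of everything else. Then*
$$I(\theta;Y\mid X',R)\le\frac{\mathrm{IC}_\pi}{T-1}. \tag{2}$$
*Consequently, with $v=\mathbb E\|\theta-\mathbb E\theta\|^2$,*
$$I(\theta;Y\mid R)\le\frac v2+\sqrt{2v\,\mathrm{IC}_\pi}. \tag{3}$$

The factor $2$ under the square root is optimal, as shown in Section 4.2.

Let $\mathrm{mmse}_\pi(T)$ be the Bayes risk of estimating $\theta$ from one observation with law $\mathcal N(\theta,I/T)$. For integer $T$, this is the risk of $T$ machines that pool their data.

**Corollary 3.2.** *For every such prior, every protocol and every $T>1$,*
$$\mathbb E\|\hat\theta-\theta\|^2\ \ge\ \mathrm{mmse}_\pi(T)-\frac{8\,\mathrm{IC}_\pi}{(T-1)^2}.$$

Applying Theorem 3.1 to packings gives the entropy bound.

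**Theorem 3.3.** *For every bounded $\Theta$, every $\varepsilon>0$ and every $t\ge1$,*
$$\frac{\mathrm{CC}_t(\Theta,\varepsilon)}{t}\ \ge\ \max\Big\{\frac{H(8\varepsilon)}2,\ \ 2^{-14}\sup_{r\ge8\varepsilon}\frac{k(r)^2}{r^2}\Big\}.$$
*If $r\ge8\varepsilon$ and $k(r)\ge2^{10}r^2$, then the bound $2^{-14}t\,k(r)^2/r^2$ holds already for the information cost under a suitable prior.*

### 3.2 Protocol for structured estimation

Fix a maximal $\varepsilon$-separated set $\Theta_0\subseteq\Theta$. For $i\ge0$ put
$$r_i=2^i\varepsilon,\qquad L_i=k(r_i)+2i+1,\qquad T_i=L_i/r_i^2,$$
$$\eta_i=\exp\big(-113(T_i+T_i^2)r_i^2\big),\qquad m_i=\lceil4L_ie^{2L_i}/\eta_i\rceil .$$
Let $J\ge0$ be the least integer with $14r_J\ge\operatorname{diam}\Theta$. Let $i_*$ be the least index in $\{0,\dots,J+1\}$ with $\sum_{i=i_*}^JT_i\le1$.

> **Protocol 1: Selection protocol for one instance**
>
> Maintain a pivot $b\in\Theta_0$, starting from a fixed point. Perform steps $i=J,J-1,\dots,0$. The *candidates* of step $i$ form a maximal $r_i$-separated subset of $\{a\in\Theta_0:\|a-b\|\le15r_i\}$, chosen by a fixed rule.
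>
> **Private steps, $i\ge i_*$.** The first machine splits its observation into independent observations with laws $\mathcal N(\theta,I/T_i)$. In step $i$ it moves the pivot to the candidate nearest to the corresponding observation. After the last private step it writes the pivot on the blackboard.
>
> **Public steps, $i<i_*$.** Take $m_i$ fresh machines in order. A machine with observation $X$ flags each candidate $a$, independently, with probability $\min\{1,p_a(X)\}$, where
> $$p_a(X)=\eta_i\exp\Big(T_i\langle a-b,X-b\rangle-\tfrac12(T_i+T_i^2)\|a-b\|^2\Big).$$
> A machine that flags nothing writes 0. The first machine that flags something writes 1 and the name of a flagged candidate. That candidate becomes the pivot and the step ends. If no machine flags anything, the pivot is unchanged.
>
> **Output** the final pivot.

**Theorem 3.4.** *For bounded $\Theta$ and $\varepsilon>0$, let*
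$$\Psi=H(\varepsilon)+\frac1{\varepsilon^2}+\sum_{i\ge0}\frac{k(2^i\varepsilon)^2}{(2^i\varepsilon)^2}.$$
*Protocol 1 has squared loss at most $(41\varepsilon)^2$. It uses at most $1+e^{C\Psi}$ machines, and its information cost is at most $C\Psi$ under every prior. Moreover, for every $t\ge1$,*
$$\mathrm{CC}_t(\Theta,41\varepsilon)\le C\Psi\,\big(t+e^{C\Psi}\big).$$

### 3.3 The amortized cost

We now restore the original units.

**Theorem 3.5 (Main theorem).** *Let $\Theta$ be bounded and star-shaped, let $0<\varepsilon<\operatorname{diam}\Theta$, and put*
$$F(r)=H(r)+\frac{\sigma^2k(r)^2}{nr^2}.$$
*Then*
$$c\,F(8\varepsilon)\ \le\ \mathrm{CC}_\infty(\Theta,\varepsilon)\ \le\ C\,F(\varepsilon/41).$$
*The lower bound holds for $\mathrm{CC}_t/t$ for every $t\ge1$. The upper bound holds for $\mathrm{CC}_t/t$ whenever $t\ge e^{CF(\varepsilon/41)}$.*

Standard entropy estimates give the following costs when $\varepsilon$ is at most a small constant times the diameter.

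| Parameter set | Amortized cost, up to constants |
|---|---|
| $[-1,1]^d$ | $d\log\frac{\sqrt d}{\varepsilon}+\frac{\sigma^2d^2}{n\varepsilon^2}$ |
| $s$-sparse vectors in the unit ball | $s\log\frac{ed}{s\varepsilon}+\frac{\sigma^2s^2\log^2(ed/s)}{n\varepsilon^2}$ |
| $p\times p$ matrices of rank at most $q$ in the unit Frobenius ball | $qp\log\frac1\varepsilon+\frac{\sigma^2q^2p^2}{n\varepsilon^2}$ |
| Star-shaped classes with $H(r)\asymp r^{-1/\alpha}$ | $\varepsilon^{-1/\alpha}+\frac{\sigma^2}{n}\varepsilon^{-2-2/\alpha}$ |

In the last row the constants depend on the class. There we have $k\asymp H$, by monotonicity of $k$ and a bounded number of applications of $H(r)\le H(16r)+k(r)$.

**Remark 1.** Each proof involves finitely many points of $\Theta$, and only the projection of the data onto their span matters. The results therefore extend to totally bounded classes in the Gaussian white noise model. The first and last rows agree with the known rates for cubes and smoothness classes [3, 4, 5, 6]. The last row also covers shape constraints such as monotonicity.

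**Remark 2.** For sets that are not star-shaped, Theorems 3.3 and 3.4 still apply but need not match. The upper bound has a sum over scales in place of a supremum, and an additional term $1/\varepsilon^2$.

### 3.4 Failure of direct sum for communication

Consider the one-sparse set $\Theta_\tau=\{0,\tau e_1,\dots,\tau e_d\}$, where $d\ge2$ and $\tau>0$.

**Theorem 3.6.** *Let $G=\log d+(\log d)^2/\tau^2$.*

*(a) If $t\ge e^{CG}$, then $\mathrm{CC}_t(\Theta_\tau,\tau/10)/t\asymp G$.*

*(b) For every $t\ge1$,*
$$\frac{\mathrm{CC}_t(\Theta_\tau,\tau/10)}t\ \ge\ c\,d\,\exp\Big(-\frac{\tau^2}2-\tau\sqrt{2\log(1010\,td)}\Big).$$

Take $\tau^2=(\log d)/100$. Then one instance costs $\Omega(d^{0.85})$ bits. In contrast, $d^{O(1)}$ instances on $d^{O(1)}$ machines cost $O(\log d)$ bits each.

Now take $\tau=1$. The amortized cost is of order $\log^2d$, but the cost per instance is at least $d^{1-o(1)}$ as long as $\log t=o(\log^2d)$. Thus the exponential threshold on $t$ is necessary in general. The same holds for the star-shaped set of one-sparse vectors in the unit ball, which contains $\Theta_1$.

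**Remark 3.** The Gaussian information-cost bounds of [3] are obtained by truncation, and are stated without a dependence on $m$ (see Theorem 4.7 there). For $\Theta_1$ such a dependence is unavoidable, since Protocol 1 has information cost $O(\log^2d)$. The underlying data processing inequality of [3] assumes a bounded likelihood ratio and is unaffected. We use it to prove part (b).

## 4 Proof sketches

Complete proofs are in the appendices.

### 4.1 Proof sketch of Theorems 3.1 and 3.3

An observer who knows $X'$ can predict the transcript by simulating the protocol on samples from $\mathcal N(X',(1-1/T)I)$. Each simulated sample has the correct marginal law. The only defect is that the simulated machines share a $1/T$ fraction of their noise.

By (1), the excess logarithmic loss of this prediction is a sum over machines. Reverse hypercontractivity bounds each term by $1/(T-1)$ times the information that the machine reveals about its noise. This gives (2). Since $X'$ carries at most $Tv/2$ nats about $\theta$, optimizing $T$ gives (3). Identifying a point in a local packing requires $I(\theta;Y)\gtrsim k$ with $v\lesssim r^2$, which forces a cost of order $k^2/r^2$.

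### 4.2 Proof sketch of Theorem 3.4

First let $\theta$ be uniform on $\{e_1,\dots,e_d\}$. Fix $\delta>0$, put $\lambda=(1+\delta)\log d$, and let $Q$ be the standard Gaussian tail function. Among $m=\lceil\log d/Q(\lambda-1)\rceil$ machines, the first one that has a coordinate above $\lambda$ names such a coordinate.

Since $Q(\lambda-1)\ge e^{\lambda-1/2}Q(\lambda)$, the error probability is at most $de^{1/2-\lambda}+1/d=o(1)$. There are at most $md+1$ transcripts, so
$$I(\theta;Y)\ge(1-o(1))\log d,\qquad \mathrm{IC}_\pi\le(1+o(1))\lambda^2/2.$$
As $v<1$ and $\delta$ is arbitrary, this proves the sharpness claimed after Theorem 3.1.

For general $\Theta$, the weights $p_a$ make the rate at which $a$ is flagged proportional to $e^{-T_i\|a-\theta\|^2/2}$, apart from the cap at 1. With $T_i$ of order $k/r^2$, one nearby candidate outweighs all $e^k$ distant ones, so a single flag halves the radius of uncertainty. A flag appears within $\exp(O(k+k^2/r^2))$ machines. The logarithm of this number is the amortized cost of the step.

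### 4.3 Proof sketch of Theorem 3.6

Part (a) follows from the general bounds. For part (b), a protocol with $B$ bits consults $O(B)$ machines. On that many samples, the likelihood ratio of one coordinate is effectively bounded by $\exp(\tau^2/2+O(\tau\sqrt{\log B}))$. We combine this bound with the embedding of [1] and the inequality of [3].

## 5 Conclusion

We have proved a metric entropy lower bound on communication for every Gaussian mean estimation problem. For star-shaped parameter sets it equals the amortized cost, up to constant factors in cost and accuracy. Any further cost of a single instance, including the linear dependence on the ambient dimension for sparse vectors, disappears under amortization.

The gap in Remark 2 raises the question of whether the costs of different scales add. Corollary 3.2 gives the contribution of one scale. We have not been able to prove the following strengthening.

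**Conjecture 1.** *If $T\ge2$ and a protocol has Bayes risk at most $\mathrm{mmse}_\pi(T)/2$, then $\mathrm{IC}_\pi\ge c\int_2^Ts\cdot\mathrm{mmse}_\pi(s)\,ds$.*

## A Communication Lower Bound: Proofs for Section 3.1

The published results that we use are stated in Appendix D. Let $\gamma$ be the standard Gaussian measure. For $0<\rho<1$ write
$$U_\rho h(x)=\mathbb E_{Z\sim\gamma}\,h\big(\rho x+\sqrt{1-\rho^2}\,Z\big).$$
For a probability density $h$ with respect to $\gamma$, write $\operatorname{Ent}(h)=\int h\log h\,d\gamma$.

**Lemma 1.** *If $h$ is a bounded probability density with respect to $\gamma$, and $\rho^2=1/T<1$, then*
$$-\int\log U_\rho h\,d\gamma\le\frac{\operatorname{Ent}(h)}{T-1}.$$

*Proof.* Put $p=1-\rho^2$. Jensen's inequality under the probability measure $h\,d\gamma$ gives
$$\log\int h^p\,d\gamma=\log\int_{h>0}h^{p-1}\,h\,d\gamma\ge-(1-p)\operatorname{Ent}(h).$$
By Proposition D.1, $\int\log U_\rho h\,d\gamma\ge-\frac{1-p}{p}\operatorname{Ent}(h)$. Finally, $(1-p)/p=1/(T-1)$. ∎

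*Proof of Theorem 3.1.* It suffices to prove (2) for each fixed value of $R$ and then average. Let $P_\theta$ be the law of the transcript. By (1),
$$P_\theta(y)=\prod_jq_{j,y}(\theta),\qquad q_{j,y}(\theta)=\int f_{j,y}(\theta+z)\,d\gamma(z).$$
When $P_\theta(y)>0$, define
$$h_{j,\theta,y}(z)=f_{j,y}(\theta+z)/q_{j,y}(\theta).$$
Given $\theta$ and $Y=y$, the noise vectors $X_j-\theta$ are independent, with densities $h_{j,\theta,y}$ with respect to $\gamma$. Therefore
$$\mathrm{IC}_\pi=\mathbb E\sum_j\operatorname{Ent}(h_{j,\theta,Y}). \tag{4}$$

For a vector $x$, let $Q_x$ be the law of the transcript when the machines hold independent samples from $\mathcal N(x,(1-1/T)I)$. Put $\rho=T^{-1/2}$. Applying (1) with $x=X'=\theta+\rho g$ gives
$$\frac{Q_{X'}(y)}{P_\theta(y)}=\prod_jU_\rho h_{j,\theta,y}(g). \tag{5}$$

The transcript is independent of $X'$ given $\theta$. Also, replacing the conditional law of $Y$ given $X'$ by $Q_{X'}$ can only increase the expected logarithmic loss. Hence
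$$I(\theta;Y\mid X')=\mathbb E\log\frac{P_\theta(Y)}{\Pr(Y\mid X')}\le\mathbb E\log\frac{P_\theta(Y)}{Q_{X'}(Y)}.$$
Since $g$ is independent of $(\theta,Y)$, equation (5) shows that the last expression equals
$$\mathbb E\sum_j\Big(-\int\log U_\rho h_{j,\theta,Y}\,d\gamma\Big).$$
Lemma 1 and (4) now give (2).

For (3), compare the law of $X'$ given $\theta$ with $\mathcal N(\mathbb E\theta,I/T)$ to obtain $I(\theta;X')\le Tv/2$. The chain rule gives
$$I(\theta;Y\mid R)\le\frac{Tv}2+\frac{\mathrm{IC}_\pi}{T-1}.$$
The infimum over $T>1$ is the right side of (3). ∎

*Proof of Corollary 3.2.* Let $X'_s=\theta+g/\sqrt s$, and put
$$\varphi(s)=I(\theta;Y\mid X'_s,R)=I(\theta;Y\mid R)+I(\theta;X'_s\mid Y,R)-I(\theta;X'_s).$$
Let $M(s)$ be the Bayes risk of estimating $\theta$ from $(X'_s,Y,R)$, so that $M(s)\le\mathbb E\|\hat\theta-\theta\|^2$. Put $S=(T+1)/2$. Apply Proposition D.2 to the prior and to each posterior given $(Y,R)$. Since $\mathrm{mmse}_\pi$ is non-increasing,
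$$\varphi(S)-\varphi(T)=\frac12\int_S^T\big(\mathrm{mmse}_\pi(s)-M(s)\big)\,ds\ge\frac{T-1}4\Big(\mathrm{mmse}_\pi(T)-\mathbb E\|\hat\theta-\theta\|^2\Big).$$
We have $\varphi(T)\ge0$, and (2) gives $\varphi(S)\le2\,\mathrm{IC}_\pi/(T-1)$. Rearranging proves the claim. ∎

*Proof of Theorem 3.3.* Take a protocol for $\Theta^t$ with cost $B$ and squared loss at most $t\varepsilon^2$. Let $r\ge8\varepsilon$, and let $V\subseteq\Theta$ be $r$-separated with $K=\log|V|\ge\log2$. Sets of size one contribute nothing to the claimed bound.

Let $\pi$ be uniform on $V^t$, and round each of the $t$ estimates to its nearest point of $V$. A wrong answer requires an estimation error of at least $r/2$. Thus the error probability, averaged over instances, is at most $4\varepsilon^2/r^2\le1/16$.

The binary entropy of $1/16$ is less than $0.34\log2$. Independence of the instances, Fano's inequality and concavity of binary entropy give
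$$B\ge I(\theta;Y\mid R)\ge t\big(K-K/16-0.34\log2\big)\ge tK/2. \tag{6}$$
A largest $8\varepsilon$-separated set yields $B\ge tH(8\varepsilon)/2$.

Now let $V$ attain $K=k(r)$. Its diameter is at most $32r$, so $v\le512\,tr^2$. If $K\ge2^{10}r^2$, then $v/2\le tK/4$, and (3) and (6) imply
$$B\ge\mathrm{IC}_\pi\ge\frac{(tK/4)^2}{2v}\ge2^{-14}\,\frac{tK^2}{r^2}.$$
If $K<2^{10}r^2$, then (6) alone gives $B\ge tK/2\ge2^{-11}tK^2/r^2$. ∎

## B Upper Bound: Proofs of Theorems 3.4 and 3.5

The splitting in the private steps is possible because $\sum_{i\ge i_*}T_i\le1$. Using a private Brownian bridge, the first machine extends its observation to a Brownian motion with drift $\theta$ on $[0,1]$. It then takes normalized increments over disjoint intervals of lengths $T_i$.

Say that step $i$ *succeeds* if it ends with a pivot within $7r_i$ of $\theta$.

**Lemma 2.** *Condition on any history in which step $i$ starts with $\|b-\theta\|\le14r_i$. Then the step fails with probability at most $e^{-L_i}$.*

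*Proof.* We drop the index $i$ and use $Tr^2=L\ge\max\{k(r),1\}$. The observations used in this step are independent of the history.

The candidates are $r$-separated and have diameter at most $30r$, so there are at most $e^{k(r)}$ of them. Some point of $\Theta_0$ is within $\varepsilon\le r$ of $\theta$. That point is within $15r$ of $b$, and hence within $r$ of a candidate. So there is a candidate $a_*$ with $\|a_*-\theta\|\le2r$. Call a candidate $a$ *bad* if $\|a-\theta\|>7r$.

*Private step.* Let $X\sim\mathcal N(\theta,I/T)$. If a bad candidate $a$ is at least as close to $X$ as $a_*$ is, then
$$\Big\langle X-\theta,\frac{a-a_*}{\|a-a_*\|}\Big\rangle\ge\frac{\|a-\theta\|^2-\|a_*-\theta\|^2}{2\|a-a_*\|}\ge\frac{\|a-\theta\|-\|a_*-\theta\|}2\ge\frac{5r}2.$$
This has probability at most $e^{-3L}$. A union bound gives failure probability at most $e^{k(r)-3L}\le e^{-L}$.

*Public step.* Let $X\sim\mathcal N(\theta,I)$. The Gaussian moment generating function gives
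$$\lambda_a:=\mathbb E\,p_a(X)=\eta\exp\Big(\frac T2\|\theta-b\|^2-\frac T2\|\theta-a\|^2\Big). \tag{7}$$
Thus a given machine flags $a$ with probability at most $\lambda_a$.

For a lower bound, reweight the law of $X$ by $p_a(X)/\lambda_a$. The new law is $\mathcal N(\theta+T(a-b),I)$. Under it, $\log p_a(X)$ is Gaussian, possibly degenerate, with mean
$$\log\lambda_a+\frac{T^2}2\|a-b\|^2\le\log\eta+98Tr^2+113T^2r^2\le0.$$
So $p_a(X)\le1$ has probability at least $1/2$ under the new law. It follows that
$$\Pr[a\text{ is flagged}]\ge\mathbb E\big[p_a(X)\mathbf 1\{p_a(X)\le1\}\big]\ge\lambda_a/2.$$

Let $q$ be the probability that a given machine flags some candidate. Then $q\ge\lambda_{a_*}/2\ge\eta e^{-2L}/2$. By the choice of $m_i$, the probability that no machine flags anything is at most $e^{-2L}$.

For every bad $a$, equation (7) gives $\lambda_a/\lambda_{a_*}\le e^{-45L/2}$. The probability that the first flagging machine flags a bad candidate is therefore at most
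$$\sum_{j\ge1}(1-q)^{j-1}\sum_{a\text{ bad}}\lambda_a=\frac1q\sum_{a\text{ bad}}\lambda_a\le2e^{k(r)-22L}\le2e^{-21L}.$$
Finally, $e^{-2L}+2e^{-21L}\le e^{-L}$ for $L\ge1$. ∎

**Lemma 3.** *We have $\sum_{i<i_*}(\log m_i+L_i)\le C\Psi$.*

*Proof.* Put $S=\sum_{i=0}^JL_i^2/r_i^2$. Since $\sum_i(2i+1)^24^{-i}$ converges, $S\le C\Psi$. The definitions give $\log m_i\le C(L_i+L_i^2/r_i^2)$. It remains to bound $\sum_{i<i_*}L_i$, and we may assume $i_*\ge1$.

Write $r=r_{i_*-1}$. Minimality of $i_*$ and the Cauchy–Schwarz inequality give
$$1<\sum_{i=i_*-1}^J\frac{L_i}{r_i}\cdot\frac1{r_i}\le\Big(S\cdot\frac4{3r^2}\Big)^{1/2},$$
so $r^2\le4S/3$. A second application gives
$$\sum_{i<i_*}L_i=\sum_{i<i_*}\frac{L_i}{r_i}\cdot r_i\le\Big(S\cdot\frac{4r^2}3\Big)^{1/2}\le\frac{4S}3.\qquad∎$$

*Proof of Theorem 3.4.*

*Squared loss.* The hypothesis of Lemma 2 holds at step $J$. If step $i$ succeeds, it holds at step $i-1$, because $7r_i=14r_{i-1}$. If all steps succeed, the final error is at most $7\varepsilon$.

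Step $i$ always moves the pivot by at most $15r_i$. So if the first failure occurs at step $i$, the final error is at most $14r_i+15\sum_{i'\le i}r_{i'}\le44r_i$. The squared loss is therefore at most
$$49\varepsilon^2+44^2\varepsilon^2\sum_{i\ge0}4^ie^{-2i-1}\le(41\varepsilon)^2.$$

*Machines and information cost.* By Lemma 3, the number of machines is $1+\sum_{i<i_*}m_i\le1+e^{C\Psi}$. A transcript is determined by the pivot announced after the private steps, together with the flagging machine and candidate, if any, of each public step. The number of transcripts is thus at most
$$e^{H(\varepsilon)}\prod_{i<i_*}\big(1+m_ie^{k(r_i)}\big)\le e^{C\Psi}.$$
Its logarithm bounds the information cost under every prior.

*Amortized communication.* Run the $t$ instances in parallel, with independent private randomness. The first machine announces its $t$ pivots using $t\lceil\log_2|\Theta_0|\rceil\le CtH(\varepsilon)$ bits.

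In public step $i$, divide the instances into $\lceil t/m_i\rceil$ groups of size at most $m_i$. The $m_i$ machines speak in order. For each group, a machine lists the instances that are still open in this step and in which it flags a candidate. Each entry consists of a 1, the index of the instance within its group, and the index of the candidate. A 0 ends the list.

Each instance appears at most once per step and evolves exactly as in Protocol 1. A group therefore costs at most
$$m_i+m_i\big(1+\lceil\log_2m_i\rceil+\lceil k(r_i)/\log2\rceil\big)\le Cm_i(\log m_i+L_i)$$
bits. Summing over groups and steps, Lemma 3 bounds the total by
$$CtH(\varepsilon)+C\sum_{i<i_*}(t+m_i)(\log m_i+L_i)\le C\Psi\big(t+e^{C\Psi}\big).\qquad∎$$

*Proof of Theorem 3.5.* Normalize $\sigma^2/n=1$. The lower bound is Theorem 3.3. For the upper bound put $\varepsilon'=\varepsilon/41$. Two points of $\Theta$ are at some distance $\Delta>\varepsilon'$, so monotonicity gives $k(\varepsilon')\ge k(\Delta)\ge\log2$. It also gives $k(2^i\varepsilon')\le k(\varepsilon')$ for all $i\ge0$. Hence the quantity $\Psi$ at scale $\varepsilon'$ is at most $CF(\varepsilon')$, and Theorem 3.4 applies. ∎

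## C Failure of Direct Sum: Proof of Theorem 3.6

*(a)* For $\Theta_\tau$, both entropies are at most $\log(d+1)$ at every scale. Theorem 3.4 at scale $\tau/410$ gives the upper bound. Also $H(0.8\tau)=k(\tau)=\log(d+1)$, so Theorem 3.3 gives the lower bound.

*(b)* Take a protocol for $\Theta_\tau^t$ with cost $B$ and squared loss at most $t\tau^2/100$. We may assume $B\le td$. Draw the instances independently, each equal to $0$ with probability $1/2$ and otherwise uniform on the remaining points. Rounding the estimates to $\Theta_\tau$ gives an average error probability of at most $0.04$.

Stop the protocol after $m=\lfloor100B\rfloor+1\le101\,td$ bits. By Markov's inequality, the average error probability is now at most $0.05$. At most $m$ machines speak. Given $\theta$, the machines that have not yet spoken hold identically distributed samples independent of the blackboard. We can therefore renumber the machines in order of first appearance and assume that there are only $m$ of them.

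For each instance $\ell$ and coordinate $i$, define a protocol on scalar inputs by the embedding of [1]. The means of the other instances are drawn publicly from the prior. Each machine places its input in coordinate $i$ of instance $\ell$. It samples all other coordinates privately, using mean zero for the rest of instance $\ell$. The machines then run the original protocol.

Let $I_{\ell,i}$ be the information cost of this scalar protocol on inputs from $\mu_0=\mathcal N(0,1)$. Let $X^{\ell,i}$ collect the entries of all machines in coordinate $i$ of instance $\ell$. Instance $\ell$ has mean zero with probability $1/2$, so
$$I_{\ell,i}\le2I(X^{\ell,i};Y\mid\theta,R).$$
The variables $X^{\ell,i}$ are independent given $\theta$. Superadditivity of mutual information for independent variables gives
$$\sum_{\ell,i}I_{\ell,i}\le2I(X_1,\dots,X_m;Y\mid\theta,R)\le2B. \tag{8}$$

Now compare the transcript laws of the scalar protocol on inputs from $\mu_0$ and from $\mathcal N(\tau,1)$. Consider the test that asks whether the rounded estimate of instance $\ell$ is zero. Averaged over $\ell$, $i$ and the public randomness, its two error probabilities sum to at most $0.1$. So the average total variation distance between the two laws is at least $0.9$.

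Let $\mu_1$ be $\mathcal N(\tau,1)$ conditioned on $x\le\tau+\sqrt{2\log(10m)}$. The discarded event has probability at most $1/(10m)$. Using $\mu_1$ on all $m$ machines therefore leaves an average total variation distance of at least $0.8$. Moreover, $\mu_1\le\kappa\mu_0$, where
$$\kappa=2\exp\Big(\frac{\tau^2}2+\tau\sqrt{2\log(10m)}\Big).$$
Apply Proposition D.3 for each $\ell$, $i$ and each value of the public randomness. Jensen's inequality and (8) give
$$0.64\le C(\kappa+1)\frac{2B}{td}.$$
Since $10m\le1010\,td$, this is the claimed bound. ∎

## D Information Theory Inequalities

**Proposition D.1** (Reverse hypercontractivity [14], with output exponent zero). *Let $0<\rho<1$ and $p=1-\rho^2$. For every bounded measurable $h\ge0$ with $\int h\,d\gamma>0$,*
$$\int\log U_\rho h\,d\gamma\ge\frac1p\log\int h^p\,d\gamma.$$

**Proposition D.2** (I-MMSE identity [23]). *Let $\theta\sim\pi$ have finite second moment, and let $g$ be an independent standard Gaussian vector. For $0<S<T$,*
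$$I(\theta;\theta+g/\sqrt T)-I(\theta;\theta+g/\sqrt S)=\frac12\int_S^T\mathrm{mmse}_\pi(s)\,ds.$$

**Proposition D.3** (From [3, Theorem 3.1]). *Let $\mu_0,\mu_1$ be probability measures with $\mu_1\le\kappa\mu_0$. Consider a blackboard protocol with private randomness, and let $P_u$ be its transcript law when the machines hold independent samples from $\mu_u$. Then*
$$\|P_0-P_1\|_{\mathrm{TV}}^2\le C(\kappa+1)\,I_{\mu_0}(X_1,\dots,X_m;Y).$$

The statement in [3] has the squared Hellinger distance $\mathrm h^2$ on the left and an additional factor $\beta\le1$ on the right. The form above follows from $\|P_0-P_1\|_{\mathrm{TV}}^2\le2\,\mathrm h^2(P_0,P_1)$.
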